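\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\gbar}{\overline{\gamma}}

\title{A Gram--Schmidt Proof of the Regret Bound for\\
Combinatorial Multi-output GP Bandits with Group Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In combinatorial bandits with group constraints, a learner seeks sets of arms
with high reward while keeping the reward of each group above a threshold.
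Elahi, Atalar, \"O\u{g}\"ut and Tekin modeled the arm outcomes by a two-output
Gaussian process (GP) and showed that their algorithm, TCGP-UCB, has regret
$\tilde O(\sqrt{\lambda^*(K)KT\gbar_T})$ with high probability. Their proof uses
six lemmas, the deepest of which is imported from earlier work on conditional
entropies and eigenvalues of posterior covariance matrices. We prove the same
theorem, with the same constants, from one elementary lemma. We orthogonalize the
observations by Gram--Schmidt, and a triangle inequality then bounds the
posterior variance of each selected arm by that arm's share of the information
gain. The argument is self-contained, takes about a page, and applies directly to
correlated outputs.
\end{abstract}

\section{Introduction}

A combinatorial bandit asks the learner to choose several base arms at once. The
chosen set is called a super arm, and under semi-bandit feedback each of its
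members returns a noisy outcome. In the contextual version with changing action
sets, new base arms arrive in every round, and a GP prior over their contexts
lets the learner predict the outcomes of arms it has never played.

\citet{elahi} added group constraints to this model, motivated by the privacy
requirements of clients in federated learning. Each base arm has two correlated
outcomes. The first determines the reward of the super arm, and the second
determines whether the arm's group meets its threshold. Their main theorem bounds
the regret of the optimistic algorithm TCGP-UCB on both counts.

The difficulty in that theorem is that the posterior is updated once per round,
after up to $K$ correlated arms have been played. The usual GP analysis controls
variances that are updated after every observation, and these can be much smaller
than the ones the algorithm uses. The known proof therefore treats each round as
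a block and studies the spectrum of its covariance matrix. We show that the arms
can still be treated one at a time, with no loss in the constants.

\subsection{Our contributions}

\textbf{(i)} We give a new proof of the inequality between posterior variances
and information gain on which the theorem rests. It uses Gram--Schmidt and the
triangle inequality, and needs no entropy chain rule, block determinant or
diagonalization. \textbf{(ii)} We control both outputs by one confidence event,
using the exact radial law of a planar Gaussian in place of a tail estimate.
\textbf{(iii)} We deduce all three bounds in Theorem~1 of \citet{elahi}, for the
same algorithm and parameters. The remaining steps, optimism and a
Cauchy--Schwarz summation, are standard and follow their paper.

\subsection{Related Work}

Bounding regret by confidence widths, and the widths by information gain, is the
method of \citet{srinivas}. Approximation oracles and monotone smooth rewards
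come from \citet{chen}. The closest proof to ours is that of \citet{elahi}, whose
Lemmas~1 and~6 are quoted from the single-output analysis of \citet{nika}. The
second of these is the variance inequality, which \citet{sandberg} also adopt for
Bayesian regret. For one output, the statement of our Lemma~\ref{lem:var} is thus
due to \citet{nika}. Our contribution is its proof.

Table~\ref{tab:comp} compares the two arguments. The earlier one also needs two
small additions that ours avoids. It uses two confidence events, each shown to
have probability at least $1-\delta$, which as written gives $1-2\delta$. It also
applies a single-output variance lemma to a posterior conditioned on both
outputs, which calls for a comparison of the two posteriors.

Batch GP optimization faces the same delay in updating. \citet{calandriello} bound
ratios of variances in feature space, \citet{vakili} retain the most uncertain
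point of each batch, and \citet{takeno} count the steps with large variance to
obtain a penalty that is additive in the batch size. These estimates take a
different form from the one needed here. \citet{petriconi} use a batched
elliptical potential lemma for traces of posterior covariances, in a problem with
one output and no groups.

Our ingredients are classical. Identity~\eqref{eq:info} below is a form of the
information gain formula of \citet[Lemma~5.3]{srinivas}. Applying
$1-s\le-\log s$ to the diagonal of a triangular change of variables is the device
behind the Gaussian transportation inequality of \citet{talagrand}. Our
confidence event comes from the usual bivariate normal confidence ellipse. We know
of no earlier use of the key step, \eqref{eq:row}--\eqref{eq:key}, to prove the
variance inequality.

\begin{table}[t]
\centering
\caption{What the two proofs require.}
\label{tab:comp}
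\small
\begin{tabular}{lll}
\toprule
 & \textbf{\citet{elahi} with \citet{nika}} & \textbf{This work}\\
\midrule
Auxiliary lemmas & Six, two of them imported & One, proved here\\
Information gain & Conditional entropies of the rounds & One triangular determinant\\
Correlation in a round & Spectrum of the covariance matrix & Triangle inequality\\
Second output & Needs a comparison of posteriors & No additional step\\
Confidence & Tail estimate for each output & One exact probability\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}

We recall the model of \citet{elahi} in shorter notation. Throughout,
$j\in\{1,2\}$ labels the output, and $|b|$ is the Euclidean norm of a vector $b$.

\subsection{Base Arms and Base Arm Outcomes}

Round $t$ offers a set $\cM_t$ of at most $M$ base arms, and arm $m$ has context
$x_{t,m}$. The unknown function $\bm f=(f_1,f_2)$ is drawn from a known two-output
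GP with matrix-valued kernel $\bm k$. Playing $m$ reveals
$\bm f(x_{t,m})+\bm\eta_{t,m}$. The noise vectors have law
$\cN(\bm 0,\sigma^2\bm I_2)$ with $\sigma>0$, and are independent of each other
and of $\bm f$. We write $f_{j,t}(m)=f_j(x_{t,m})$.

\subsection{Super Arm and Group Rewards}

Round $t$ also specifies two families of subsets of $\cM_t$: the feasible super
arms $\cS_t$, each of size at most $K$, and the groups $\cG_t$. Group $G$ has
threshold $\gamma_{t,G}$. The contexts, families and thresholds form an arbitrary
fixed sequence.

Given values $h\in\mathbb R^{\cM_t}$ for the base arms, playing $S$ earns expected
super arm reward $u(S,h)$ and expected group rewards $v_G(G\cap S,h)$. The
functions $u$ and $v_G$ are known. The true rewards use $h=f_{1,t}$ in $u$ and
$h=f_{2,t}$ in $v_G$.\footnote{The value $v_G(\emptyset,h)$ is a constant.
Setting it equal to the threshold exempts a group from which no arm is played.
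The proof holds with or without this convention.}

\begin{assumption}[Monotonicity]\label{as:mono}
The functions $u(S,\cdot)$ and $v_G(G\cap S,\cdot)$ are non-decreasing in each
coordinate.
\end{assumption}

\begin{assumption}[Lipschitz continuity]\label{as:lip}
There are $B,B'>0$ such that, for all $S$, $G$, $h$ and $g$,
\begin{align*}
|u(S,h)-u(S,g)|&\le B'\sum_{m\in S}|h(m)-g(m)|,\\
|v_G(G\cap S,h)-v_G(G\cap S,g)|&\le B\sum_{m\in G\cap S}|h(m)-g(m)|.
\end{align*}
\end{assumption}

\begin{assumption}[Group disjointness]\label{as:disj}
No base arm of round $t$ belongs to two groups of $\cG_t$.
\end{assumption}

\subsection{Regret}

The super arms that meet all thresholds under the values $h$ form the set
\[
\cS_t(h)=\{S\in\cS_t:\ v_G(G\cap S,h)\ge\gamma_{t,G}\text{ for all }G\in\cG_t\}.
\]

\begin{assumption}[At least one good super arm]\label{as:good}
The set $\cS_t(f_{2,t})$ is nonempty in every round.
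\end{assumption}

Let $S_t^*$ maximize $u(\cdot,f_{1,t})$ over $\cS_t(f_{2,t})$, and let $S_t$ be
the super arm played. For an approximation ratio $\alpha\in(0,1]$, the group
regret and the super arm regret are
\[
R_g(T)=\sum_{t=1}^T\sum_{G\in\cG_t}\big[\gamma_{t,G}-v_G(G\cap S_t,f_{2,t})\big]_+,
\qquad
R_s(T)=\sum_{t=1}^T\big(\alpha\,u(S_t^*,f_{1,t})-u(S_t,f_{1,t})\big),
\]
where $[s]_+=\max\{s,0\}$. A trade-off parameter $\zeta$ combines them into the
total regret $R(T)=\zeta R_g(T)+(1-\zeta)R_s(T)$. We take $\zeta\in(0,1)$ and
treat the endpoints in Remark~\ref{rem:end}.

\subsection{Posterior Distribution of Base Arm Outcomes}

Let $\cD_t$ be the data gathered before round $t$, including both outputs, and let
$\bm z$ list the contexts played in those rounds. Given $\cD_t$, the function
$\bm f$ is a GP with covariance
\begin{equation}\label{eq:post}
\bm k(x,x')-\bm k(x,\bm z)\big(\bm k(\bm z,\bm z)+\sigma^2\bm I\big)^{-1}\bm k(\bm z,x').
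\end{equation}
This standard formula depends on the data only through $\bm z$. It is the same
whether $\bm z$ was fixed in advance or chosen from past observations.

Let $\mu_{j,t}(m)$ and $\sigma_{j,t}(m)$ be the mean and standard deviation of
$f_{j,t}(m)$ given $\cD_t$. Let $\Sigma_{j,t}$ be the covariance matrix of
$(f_{j,t}(m))_{m\in S_t}$ given $\cD_t$. We denote by $\lambda^*=\lambda^*(K)$ the
largest eigenvalue among the matrices $\Sigma_{j,t}$ with $t\le T$. We use it only
through the inequality $b^\top\Sigma_{j,t}b\le\lambda^*|b|^2$.

\subsection{The Information Gain}\label{sec:info}

Fix a nonrandom sequence of super arms $S_t\in\cS_t$, $t\le T$. Let $y$ be the
vector of all their noisy $j$th outcomes, and let $\eta$ be its noise part. With
$H$ denoting differential entropy, the information gain and its maximum are
\[
I_j(S_1,\dots,S_T)=H(y)-H(y\mid f_j)=H(y)-H(\eta),
\qquad
\gbar_{j,T}=\max_{S_1\in\cS_1,\dots,S_T\in\cS_T}I_j(S_1,\dots,S_T).
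\]
We put $\gbar_T=\max\{\gbar_{1,T},\gbar_{2,T}\}$.

\section{Algorithm}

Set $c_1=1/(1-\zeta)$ and $c_2=1/\zeta$. In round $t$, the TCGP-UCB algorithm of
\citet{elahi} gives each base arm the two indices
\[
i_{j,t}(m)=\mu_{j,t}(m)+c_j\sqrt{\beta_t}\,\sigma_{j,t}(m).
\]
An exact oracle for the group constraints determines $\cS_t(i_{2,t})$. An
$\alpha$-approximation oracle then returns the super arm to be played, which
satisfies
\begin{equation}\label{eq:alg}
S_t\in\cS_t(i_{2,t}),
\qquad
u(S_t,i_{1,t})\ge\alpha\max_{S\in\cS_t(i_{2,t})}u(S,i_{1,t}).
\end{equation}
When $\cS_t(i_{2,t})$ is empty, we allow any choice of $S_t\in\cS_t$ based on
$\cD_t$. This covers the fallback rule of the original algorithm.

\section{Theoretical Analysis}

The following is Theorem~1 of \citet{elahi}. Its complete proof is in
Appendix~\ref{app:proofs}.

\begin{thm}\label{thm:main}
Let $\delta\in(0,1)$, $T\in\mathbb N$ and $\beta_t=2\log(M\pi^2t^2/(3\delta))$.
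Under Assumptions~\ref{as:mono}--\ref{as:good}, with probability at least
$1-\delta$, TCGP-UCB satisfies all three of the bounds
\begin{align*}
R_g(T)&\le\sqrt{C_1(K)\,\beta_TKT\,\gbar_{2,T}},
& C_1(K)&=2B^2\Big(\frac{\zeta+1}{\zeta}\Big)^2(\lambda^*(K)+\sigma^2),\\
R_s(T)&\le\sqrt{C_2(K)\,\beta_TKT\,\gbar_{1,T}},
& C_2(K)&=2(B')^2\Big(\frac{2-\zeta}{1-\zeta}\Big)^2(\lambda^*(K)+\sigma^2),\\
R(T)&\le\sqrt{C(K)\,\beta_TKT\,\gbar_T},
& C(K)&=8(B+B')^2(\lambda^*(K)+\sigma^2).
\end{align*}
\end{thm}

\begin{rem}
The proof gives probability at least $1-\delta/2$, simultaneously for all $T$. If
$\lambda^*(K)$ is instead defined from the joint covariance of the two outputs, or
as a maximum over all possible runs, it can only increase. The theorem therefore
covers these definitions too.
\end{rem}

\begin{rem}\label{rem:end}
For $\zeta\in\{0,1\}$, one multiplier $c_j$ involves division by zero, as does the
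constant for the regret that has weight zero. If that $c_j$ is replaced by any
number at least $1$, the same proof gives the other two bounds as stated.
\end{rem}

\section{Conclusion}

We proved the regret bound of TCGP-UCB by charging the posterior variance of each
selected arm to one diagonal entry of a Gram--Schmidt matrix. This removes the
round-by-round entropy calculation and the spectral argument. The past enters
that step only through the fact that conditioning reduces variance, so observing a
second correlated output requires no further work.

\appendix

\section{Table of Notation}

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$f_{j,t}(m)$, $i_{j,t}(m)$ & Expected $j$th outcome of arm $m$ in round $t$, and its index\\
$\cD_t$ & Observations of both outputs before round $t$\\
$\mu_{j,t}(m)$, $\sigma_{j,t}(m)$ & Mean and standard deviation of $f_{j,t}(m)$ given $\cD_t$\\
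$\Sigma_{j,t}$ & Covariance matrix of $(f_{j,t}(m))_{m\in S_t}$ given $\cD_t$\\
$\sigma^2$ & Noise variance\\
$\cS_t(h)$ & Feasible super arms that meet all thresholds under $h$\\
$c_1$, $c_2$ & Bonus multipliers $1/(1-\zeta)$ and $1/\zeta$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

\subsection{Auxiliary Proof}

We first bound the posterior variances of the played arms by the information gain.

\begin{lem}\label{lem:var}
For $j\in\{1,2\}$ and every fixed sequence of super arms $S_t\in\cS_t$, $t\le T$,
\[
\sum_{t=1}^T\sum_{m\in S_t}\sigma_{j,t}(m)^2\le 2(\lambda^*+\sigma^2)\,I_j(S_1,\dots,S_T).
\]
\end{lem}

\begin{proof}
List the outcomes $y$ of Section~\ref{sec:info} round by round, and subtract their
prior means. Their covariance is positive definite because of the noise.
Gram--Schmidt therefore gives a nonrandom lower triangular matrix $A$ with
positive diagonal such that $Ay\sim\cN(\bm 0,\sigma^2\bm I)$. This is also the law
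of $\eta$, so a change of variables gives $H(\eta)=H(Ay)=H(y)+\log\det A$. Hence
\begin{equation}\label{eq:info}
I_j(S_1,\dots,S_T)=-\sum_n\log A_{nn}.
\end{equation}

Suppose that $y_n$ is the outcome of arm $m$ in round $t$. Let
$a\in\mathbb R^{S_t}$ be the part of row $n$ of $A$ lying in the columns of round
$t$. Let $e\in\mathbb R^{S_t}$ be the coordinate vector of $m$, so that
$a^\top e=A_{nn}$. Write $\|b\|=(b^\top\Sigma_{j,t}b)^{1/2}$, which is a seminorm.

Since $A$ is lower triangular, the other nonzero entries of row $n$ multiply
outcomes that are known given $\cD_t$. The noise of round $t$ is independent of
$(\bm f,\cD_t)$. The law of total variance thus gives
\begin{equation}\label{eq:row}
\sigma^2=\Var\big((Ay)_n\big)\ \ge\ \mathbb E\Var\big((Ay)_n\mid\cD_t\big)
=\|a\|^2+\sigma^2|a|^2.
\end{equation}
Now the triangle inequality yields
\begin{align}
\sigma_{j,t}(m)=\|e\|\le\|a\|+\|e-a\|
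&\le\sigma\sqrt{1-|a|^2}+\sqrt{\lambda^*}\,|e-a|\label{eq:tri}\\
&\le\sqrt{(\sigma^2+\lambda^*)(2-2A_{nn})},\label{eq:key}
\end{align}
where \eqref{eq:tri} uses \eqref{eq:row} and the definition of $\lambda^*$, and
\eqref{eq:key} is Cauchy--Schwarz in $\mathbb R^2$ together with
$1-|a|^2+|e-a|^2=2-2a^\top e$. Square, use $1-A_{nn}\le-\log A_{nn}$, and sum over
$n$. The claim follows from \eqref{eq:info}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Confidence.}
Fix $t$ and $m\in\cM_t$. Given $\cD_t$, the two errors $f_{j,t}(m)-\mu_{j,t}(m)$
form a centered Gaussian pair. They are therefore distributed as
$(q_1^\top Z,q_2^\top Z)$, where $Z\sim\cN(\bm 0,\bm I_2)$ and
$|q_j|=\sigma_{j,t}(m)$. We have $|q_j^\top Z|\le|q_j|\,|Z|$ for both $j$, and in
polar coordinates
\[
\mathbb P\big(|Z|>\sqrt{\beta_t}\big)
=\int_{\sqrt{\beta_t}}^\infty\rho\,e^{-\rho^2/2}\,d\rho
=e^{-\beta_t/2}=\frac{3\delta}{M\pi^2t^2}.
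\]
These probabilities sum over $m\in\cM_t$ and $t\ge1$ to at most $\delta/2$. So,
with probability at least $1-\delta/2$, we have
$|f_{j,t}(m)-\mu_{j,t}(m)|\le\sqrt{\beta_t}\,\sigma_{j,t}(m)$ for all $j$, $t$ and
$m$. We work on this event from now on. Since $c_j\ge1$,
\begin{equation}\label{eq:conf}
0\le i_{j,t}(m)-f_{j,t}(m)\le(1+c_j)\sqrt{\beta_t}\,\sigma_{j,t}(m).
\end{equation}

\paragraph{Optimism.}
By \eqref{eq:conf} and monotonicity,
$S_t^*\in\cS_t(f_{2,t})\subseteq\cS_t(i_{2,t})$. The latter set is thus nonempty,
and \eqref{eq:alg} gives
\[
\gamma_{t,G}\le v_G(G\cap S_t,i_{2,t})\quad\text{for all }G\in\cG_t,
\qquad
\alpha\,u(S_t^*,f_{1,t})\le\alpha\,u(S_t^*,i_{1,t})\le u(S_t,i_{1,t}).
\]
Insert these inequalities into the definitions of the two regrets. Lipschitz
continuity and the disjointness of the groups give
\begin{equation}\label{eq:opt}
R_g(T)\le BE_2,\qquad R_s(T)\le B'E_1,
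\qquad\text{where }
E_j=\sum_{t=1}^T\sum_{m\in S_t}\big(i_{j,t}(m)-f_{j,t}(m)\big).
\end{equation}

\paragraph{Summation.}
By \eqref{eq:post}, the posterior covariances in any run equal those obtained by
fixing the same super arms in advance. Lemma~\ref{lem:var} therefore applies to
the realized sequence, whose value of $I_j$ is at most $\gbar_{j,T}$. The sum
$E_j$ has at most $KT$ terms and $\beta_t\le\beta_T$, so \eqref{eq:conf} and
Cauchy--Schwarz give
\[
E_j\le(1+c_j)\Big(\beta_TKT\sum_{t=1}^T\sum_{m\in S_t}\sigma_{j,t}(m)^2\Big)^{1/2}
\le(1+c_j)\sqrt{2(\lambda^*+\sigma^2)\,\beta_TKT\,\gbar_{j,T}}.
\]
As $1+c_2=(\zeta+1)/\zeta$ and $1+c_1=(2-\zeta)/(1-\zeta)$, this and
\eqref{eq:opt} are the stated bounds on $R_g(T)$ and $R_s(T)$. Weighting them by
$\zeta$ and $1-\zeta$ gives
\[
R(T)\le\big((1+\zeta)B+(2-\zeta)B'\big)\sqrt{2(\lambda^*+\sigma^2)\,\beta_TKT\,\gbar_T}
\le\sqrt{C(K)\,\beta_TKT\,\gbar_T},
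\]
because $1+\zeta\le2$ and $2-\zeta\le2$. \qed

\end{document}
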